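\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zs}{\mathbb{Z}}
\newcommand{\Xs}{\mathbb{X}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\Bs}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\vrad}{\operatorname{vrad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PSF}{PS\textsuperscript{2}F}

\title{What a Copilot Can Leave to the Pilot: Dimension-Free Authority for Linear Systems with Symmetric Convex Constraints}
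\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety--stability filter protects a plant from an untrusted pilot by restricting the inputs that the pilot may apply. This paper asks how large a set of inputs a filter can guarantee at every step, whatever the pilot has done before. For controllable discrete-time linear plants with compact, convex, origin-symmetric constraints, a single Gaussian probability gives such a guarantee. Suppose that some stabilising linear feedback, with white Gaussian input noise of covariance $\Sigma\succ0$, meets the constraints with stationary probability $3/4$. Then a nonlinear filter meets them surely on an invariant neighbourhood of the origin, and always leaves the pilot a translate of the ellipsoid $\{d \mid d^\top\Sigma^{-1}d\le0.27^2\}$. The constant does not depend on the number of states, inputs or constraints. Applying the test to a rescaled plant adds exponential stability, with authority proportional to the state. Three consequences are proved. Under matched disturbances, nonlinear state feedback achieves a peak-to-peak gain of at most $8$ times the $H_2$ norm of any stabilising state-feedback gain. For $q$ convex quadratic constraints, one convex program gives the best volume radius over all filters within a factor $O(\sqrt{\ln 2q})$, and this order is sharp. A predictive safety--stability filter with a suitable convex cost delivers the same authority at an arbitrarily close decay rate. Finally, for smooth nonlinear plants with a controllable linearisation and independent inputs, the limit on authority near the origin is found exactly. The filter is built by a set iteration whose complexity is not bounded here.
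\end{abstract}

\noindent\textbf{Keywords:} Safety--stability filter; Model predictive control; Control authority; Gaussian measure; Peak-to-peak control

\section{Introduction}

Learned policies and human operators increasingly command systems whose constraints they cannot be trusted to respect. A common remedy is a filter that projects each command onto a set of certified inputs~\cite{hsu}. The set may come from a control barrier function~\cite{ames} or from a model predictive control (MPC) problem~\cite{wabersich}. A Lyapunov condition can be added so that the filter also enforces stability~\cite{milios,didier,saccani}.

The starting point of this paper is the predictive safety--stability filter (\PSF) of Yan, Tao, Su, Liu and Li~\cite{yan}. A nominal MPC acts as a \textit{copilot} and defines a safety--stability (S\textsuperscript{2}) set, within which the \textit{pilot} is free. The user decides when to pass from safe exploration to stabilisation. The size of the S\textsuperscript{2}-set is the measure of conservatism in~\cite{yan}: it is proved to grow with two tuning parameters and is studied numerically. The size of the set of safe actions has also been used as a measure of safety~\cite{heim}.

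These results do not say how large a set can be \textit{guaranteed}, or how far MPC is from the best filter. Offering every safe input does not settle the matter. For $x^+=2x+u$ with $|x|,|u|\le1$, such a filter lets the pilot reach $x=1$, where $u=-1$ is the only safe input for ever. The question is one of robust control, because the pilot acts as a bounded disturbance in the input channel. Set iterations solve such problems exactly~\cite{bertsekas,shamma}, but do not tell in advance whether their limit is empty. Invariant ellipsoids and linear tubes~\cite{abedor,mayne,leeman} give conditions that are easy to check. However, nonlinear feedback can do better~\cite{stoorvogel}, and linear time-invariant designs can lose a factor that grows with the state dimension (Section~\ref{sec:linear}).

We show that, for controllable linear plants with compact symmetric convex constraints, it is enough to examine a random pilot at one instant. If a noisy linear feedback is safe with stationary probability $p$, then there is a filter that is safe against every pilot on an invariant neighbourhood of the origin, and whose S\textsuperscript{2}-set always has Gaussian measure at least
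\begin{equation}\label{eq:psi}
\psi(p):=\Phi\bigl(-\sqrt{2\ln(1/p)}\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function (Theorem~\ref{thm:main}). No dimension, horizon or conditioning parameter enters. The filter supports both modes of operation in~\cite{yan}. It follows that $H_2$ performance is achievable in the peak-to-peak sense, up to a factor $8$, when the disturbance is matched (Corollary~\ref{cor:peak}). For $q$ quadratic constraints, no filter, even one with memory and nonconvex sets, improves the resulting volume radius by more than $13\sqrt{\ln 6q}$ (Theorem~\ref{thm:lmi}). The \PSF{} with a suitable convex cost inherits the guarantee (Theorem~\ref{thm:mpc}). Near the origin of a smooth nonlinear plant with a controllable linearisation and independent inputs, the limit is exactly a Riccati ellipsoid, and the quadratic-cost \PSF{} approaches it (Theorem~\ref{thm:local}).

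The proof of Theorem~\ref{thm:main} uses the inequalities of Ehrhard~\cite{ehrhard} and Royen~\cite{royen}. Passing from a convex set to the points whose sections have large Gaussian measure is an idea from lattice covering and vector balancing~\cite{bs,banaszczyk}, and it has been applied along trees in~\cite{krr}. Those arguments start from measure at least $1/2$, whereas the probability of remaining safe decays exponentially with time. We handle this by an exact identity for time-varying thresholds, followed by averaging over time. The identity is a continuous analogue of the counting formula for order-shattered sets~\cite{ars}. The closest precedent for Theorem~\ref{thm:local} is the work of Elia and Mitter~\cite{elia}, who use a Riccati equation to find the widest input sector allowed by a quadratic Lyapunov function.

Section 2 fixes the setting. Section 3 constructs the filter and states the results. Section 4 examines their sharpness in three analytical case studies, and Section 5 concludes. Propositions are proved in Appendix A and theorems in Appendix B.

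\textit{Notation:} $|\cdot|$ is the Euclidean norm, $\Bs$ is the closed unit ball of $\R^m$, and $|x|_P^2:=x^\top Px$. For matrices, $\|\cdot\|$ is the spectral norm. A \textit{symmetric body} is a compact convex set $\Omega=-\Omega$ with the origin in its interior, and $\|\cdot\|_\Omega$ is the norm with unit ball $\Omega$. Sums of sets are Minkowski sums. Lebesgue measure is written $\vol$, and the volume radius of $S\subset\R^m$ is $\vrad(S):=(\vol S/\vol\Bs)^{1/m}$. The standard Gaussian measure on $\R^m$ is $\gamma$, and $\mathcal N(\mu,\Sigma)$ is the Gaussian measure with mean $\mu$ and covariance $\Sigma$.

\section{Preliminaries}

\subsection{System Description}

The plant and its constraint are
\begin{equation}\label{eq:plant}
x^+=f(x,u),\qquad (x,u)\in\Zs\subset\R^n\times\R^m,
\end{equation}
where $f$ is continuous, $f(0,0)=0$, and the state is measured. Let $\Xs$ be the projection of $\Zs$ onto $\R^n$.

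\begin{assumption}\label{as:set}
The set $\Zs$ is a symmetric body.
\end{assumption}

\begin{assumption}\label{as:lin}
The dynamics are $f(x,u)=Ax+Bu$, and $(A,B)$ is controllable.
\end{assumption}

A \textit{filter} is any rule that assigns a nonempty closed set $\Ss_k\subseteq\R^m$ to each history $x(0),u(0),\dots,x(k)$. The applied input is a point of $\Ss_k$ nearest to the command $u_{\mathrm{ext}}(k)$. A \textit{run} is a trajectory with $u(k)\in\Ss_k$ for all $k$. Since commands are arbitrary, every run can occur. By the pilot's \textit{authority} we mean the size of $\Ss_k$ that is guaranteed along all runs.

\subsection{Nominal MPC and a Gaussian Test Pilot}

We use the \PSF{} with equal horizons and terminal set $\{0\}$, as in the navigation study of~\cite{yan}. Let $\ell$ be a continuous positive definite stage cost. Let $V_N^*(x)$ be the least cost $\sum_{i=0}^{N-1}\ell(x(i),u(i))$ of steering $x$ to $x(N)=0$ within $\Zs$, or $+\infty$ if this is impossible. For $a\in[0,1)$ and $V_N^*(x)<\infty$, the S\textsuperscript{2}-set of~\cite{yan} becomes
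\begin{equation}\label{eq:ps2f}
\Ss_N^a(x)=\bigl\{u\ \big|\ (x,u)\in\Zs,\ (1-a)\ell(x,u)+V_{N-1}^*(f(x,u))\le V_N^*(x)\bigr\}.
\end{equation}
It contains the nominal MPC input. Since $V_N^*\le V_{N-1}^*$, the value $V_N^*$ falls by at least $(1-a)\ell$ at each step. Every run is therefore safe and convergent, with total cost at most $V_N^*(x(0))/(1-a)$.

Now let Assumptions~\ref{as:set} and~\ref{as:lin} hold. A \textit{Gaussian test} is a triple $(\rho,K,\Sigma)$ with $\rho\in(0,1]$, $\Sigma\succ0$, and $(A+BK)/\rho$ Schur stable. It defines the process
\begin{equation}\label{eq:test}
\rho\,\xi(k+1)=A\xi(k)+Bv(k),\qquad v(k)=K\xi(k)+\Sigma^{1/2}w(k),
\end{equation}
where the $w(k)$ have law $\gamma$ and are independent of each other and of $\xi(0)$. Its \textit{score} is
\begin{equation}\label{eq:score}
p:=\Pr\bigl\{(\xi(k),v(k))\in\Zs\bigr\}\in(0,1),
\end{equation}
computed for the stationary solution of~\eqref{eq:test}.

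\begin{proposition}[Ehrhard~\cite{ehrhard}; Royen~\cite{royen,latala}]\label{pr:gauss}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For compact convex $W_1,\dots,W_N\subset\R^m$ of positive measure,
\[
\Phi^{-1}\Bigl(\gamma\Bigl(\frac1N\sum_jW_j\Bigr)\Bigr)\ge\frac1N\sum_j\Phi^{-1}(\gamma(W_j)).
\]
\item For a centred Gaussian measure $\mu$ on $\R^d$ and finitely many closed convex sets $W_j=-W_j$, one has $\mu(\bigcap_jW_j)\ge\prod_j\mu(W_j)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The test is an ordinary chance constraint. Its score is determined by one Lyapunov equation and one Gaussian integral over $\Zs$. The loop~\eqref{eq:test} is not itself safe: its input is unbounded, so it leaves $\Zs$ infinitely often with probability one.
\end{remark}

\section{Main Results}

\subsection{A Filter with Guaranteed Authority}

Throughout this subsection, Assumptions~\ref{as:set} and~\ref{as:lin} hold and a Gaussian test with score $p$ is fixed. For a compact convex $C\subseteq\Xs$ and $s\in(0,1)$, define
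\begin{equation}\label{eq:T}
\begin{aligned}
U(x;C)&:=\{u\mid (x,u)\in\Zs,\ Ax+Bu\in\rho C\},\\
\T_s(C)&:=\bigl\{x\ \big|\ \mathcal N(Kx,\Sigma)\bigl(U(x;C)\bigr)\ge s\bigr\}.
\end{aligned}
\end{equation}
Thus $\T_s(C)$ consists of the states from which the test process moves safely into $C$ with probability at least $s$. With $\psi$ from~\eqref{eq:psi}, set
\begin{equation}\label{eq:Omega}
\Omega_0:=\Xs,\qquad \Omega_{j+1}:=\T_{\psi(p)}(\Omega_j),\qquad \Omega:=\bigcap_{j\ge0}\Omega_j.
\end{equation}
The S\textsuperscript{2}-set at scale $\sigma\in[0,1]$ is
\begin{equation}\label{eq:S}
\Ss(x,\sigma):=\{u\mid (x,u)\in\sigma\Zs,\ Ax+Bu\in\rho\sigma\Omega\}.
\end{equation}
Algorithm~\ref{alg} gives the resulting filter. The main difficulty is to prove that $\Omega$ is not empty.

\begin{algorithm}
\caption{\textbf{Guaranteed-Authority Filter with Mode Scheduling}}\label{alg}
\begin{algorithmic}[1]
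\State \textbf{Offline:} Choose a Gaussian test and form $\Omega$ by~\eqref{eq:Omega}.
\For{$k=0,1,\dots$}
\State The user chooses any $\sigma(k)\in[\|x(k)\|_\Omega,1]$, for example $1$ to explore or $\|x(k)\|_\Omega$ to stabilise.
\State Apply the projection $u(k)$ of $u_{\mathrm{ext}}(k)$ onto $\Ss_k:=\Ss(x(k),\sigma(k))$.
\EndFor
\end{algorithmic}
\end{algorithm}

Three facts prepare the analysis. The first concerns the operator $\T_s$.

\begin{proposition}\label{pr:T}
Let $C$ and $C_j$ denote compact convex subsets of $\Xs$.
\begin{enumerate}[label=(\alph*)]
\item $\T_s(C)$ is a compact convex subset of $\Xs$. It increases with $C$, decreases with $s$, and is symmetric if $C$ is.
\item If $x_j\in\T_{s_j}(C_j)$ for $j=1,\dots,N$, and $\Phi^{-1}(s)\le\frac1N\sum_j\Phi^{-1}(s_j)$, then
\[
\frac1N\sum_jx_j\in\T_s\Bigl(\frac1N\sum_jC_j\Bigr).
\]
\item If $x_j\in\T_s(C_j)$, $x_j\to x$, and $C_j\to C$ in the Hausdorff metric, then $x\in\T_s(C)$.
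\end{enumerate}
\end{proposition}

The second converts a probability into worst-case guarantees. For a schedule $\mathbf s=(s_0,\dots,s_{N-1})\in(0,1)^N$, write
\[
C(\mathbf s):=\T_{s_0}\circ\cdots\circ\T_{s_{N-1}}(\Xs).
\]
From a state in $C(\mathbf s)$, a filter for the rescaled plant can offer measure $s_k$ at each step $k<N$, whatever the pilot does.

\begin{proposition}\label{pr:identity}
Let $\pi_N(x)$ be the probability that~\eqref{eq:test}, started at $\xi(0)=x$, satisfies $(\xi(k),v(k))\in\Zs$ for all $k<N$ and $\xi(N)\in\Xs$. Then
\[
\vol\bigl\{\mathbf s\in(0,1)^N\ \big|\ x\in C(\mathbf s)\bigr\}=\pi_N(x).
\]
\end{proposition}

The third converts Gaussian measure into geometric size.

\begin{proposition}\label{pr:ball}
A compact convex set $W\subset\R^m$ with $\gamma(W)\ge s>0$ contains a ball of radius $\sqrt{\pi/2}\,s$. It also satisfies $\vrad(W)\ge s^{1/m}\sqrt{m/e}$.
\end{proposition}

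\begin{remark}
By Proposition~\ref{pr:identity}, a uniformly random schedule can be honoured against the worst pilot exactly as often as the random pilot stays safe without a filter. Even an exponentially small $\pi_N$ therefore forces some schedule with a good average to be achievable. That schedule may be very poor at individual steps. Proposition~\ref{pr:T}(b) removes this defect.
\end{remark}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:set} and~\ref{as:lin} hold, and let $(\rho,K,\Sigma)$ be a Gaussian test with score $p$. Then $\Omega$ is a symmetric body. For every $x(0)\in\Omega$, all commands and all choices of $\sigma(k)$, Algorithm~\ref{alg} is well defined and has the following properties:
\begin{enumerate}[label=(\alph*)]
\item At every step, $(x(k),u(k))\in\sigma(k)\Zs\subseteq\Zs$ and $\|x(k+1)\|_\Omega\le\rho\,\sigma(k)$.
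\item Whenever $\sigma(k)>0$, the set $\Ss_k$ has measure at least $\psi(p)$ under $\mathcal N(Kx(k),\sigma(k)^2\Sigma)$, and contains a translate of
\[
\sqrt{\pi/2}\;\psi(p)\,\sigma(k)\,\Sigma^{1/2}\Bs .
\]
\item If $\rho<1$ and $\sigma(k)=\|x(k)\|_\Omega$ for all $k\ge k_s$, then the closed loop is exponentially stable from time $k_s$ on:
\[
\|(x(k),u(k))\|_{\Zs}\le\|x(k)\|_\Omega\le\rho^{k-k_s}\|x(k_s)\|_\Omega .
\]
\end{enumerate}
\end{theorem}

For $p\ge3/4$ we have $\psi(p)\ge\Phi(-0.76)>0.22$, and so $\sqrt{\pi/2}\,\psi(p)>0.275$. Taking the centre of the inscribed ellipsoid as a control law gives a result in robust control.

\begin{corollary}\label{cor:peak}
Let $(A,B)$ be controllable, and consider
\[
x^+=Ax+Bu,\qquad u=\kappa(x)+d,\qquad y=C_yx+D_yu .
\]
Suppose that a stabilising gain $\kappa(x)=Kx$ gives $H_2$ norm $\eta>0$ from $d$ to $y$. Then there is a static state feedback $\kappa$, in general nonlinear, with the following property. If $x(0)=0$ and $|d(k)|\le1$ for all $k$, then the state is bounded and $|y(k)|\le8\eta$ for all $k$.
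\end{corollary}

We next compare Algorithm~\ref{alg} with all other filters. Let $r^*(\rho)$ be the supremum of those $r\ge0$ for which some filter, from some initial state, ensures
\begin{equation}\label{eq:spec}
(x(k),u(k))\in\rho^k\Zs,\qquad \vrad(\Ss_k)\ge r\rho^k\qquad\text{for all $k$, along every run.}
\end{equation}
For $\rho=1$ this is the largest constant authority compatible with safety. For $\rho<1$ it also requires exponential convergence. Suppose that
\begin{equation}\label{eq:quad}
\Zs=\{z\in\R^{n+m}\mid z^\top Q_iz\le1,\ i=1,\dots,q\},\qquad Q_i\succeq0,\quad \sum_iQ_i\succ0 .
\end{equation}
This covers all symmetric polytopes. Let $Y_x$ denote the upper-left $n\times n$ block of a symmetric matrix $Y$ of order $n+m$, and consider the convex program
\begin{equation}\label{eq:lmi}
\begin{aligned}
\bar r(\rho):=\max_{Y,\ \Sigma\succeq0}\quad&\sqrt{m+2}\,(\det\Sigma)^{1/(2m)}\\
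\text{subject to}\quad&Y\succeq\diag(0,\Sigma),\quad [A\ B]\,Y\,[A\ B]^\top\preceq\rho^2Y_x,\quad \tr(Q_iY)\le1\ \ \forall i .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lmi}
Suppose that Assumption~\ref{as:lin} and~\eqref{eq:quad} hold. Then, for every $\rho\in(0,1]$,
\[
\frac{\bar r(\rho)}{13\sqrt{\ln 6q}}\le r^*(\rho)\le\bar r(\rho).
\]
The lower bound is achieved by Algorithm~\ref{alg} with $\sigma(k)=\rho^k$ and a test obtained from a maximiser of~\eqref{eq:lmi}.
\end{theorem}

The stabilising mode of Algorithm~\ref{alg} can be realised within the architecture of~\cite{yan}.

\begin{theorem}\label{thm:mpc}
In the setting of Theorem~\ref{thm:main}, let $\rho<1$. Take any $\nu\ge1$ with $6\rho^\nu<1$, and set
\[
\ell(x,u):=\max\{\|x\|_\Omega,\|(x,u)\|_{\Zs}\}^\nu,\qquad a:=3\rho^\nu .
\]
Then $\ell$ is convex, and the following hold for all sufficiently large $N$ and all $x\in\Omega$:
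\begin{enumerate}[label=(\alph*)]
\item $\Ss(x,\|x\|_\Omega)\subseteq\Ss_N^a(x)$.
\item Every $u\in\Ss_N^a(x)$ satisfies $\|Ax+Bu\|_\Omega\le6^{1/\nu}\rho\|x\|_\Omega$ and $\|(x,u)\|_{\Zs}\le\min\{1,3^{1/\nu}\|x\|_\Omega\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
With the test of Theorem~\ref{thm:lmi}, this \PSF{} offers volume radius at least $r^*(\rho)\|x\|_\Omega/(13\sqrt{\ln6q})$ at every $x\in\Omega$. Its decay rate tends to $\rho$ as $\nu\to\infty$. From any other state with $V_N^*(x)<\infty$, every run is safe, enters $\Omega$ in finite time, and stays there. No authority is claimed before it enters.
\end{remark}

If authority is measured against $|x|$ and only near the origin, the limit can be found exactly, and linearity is not needed. Let $(A,B)$ now be the linearisation of $f$ at the origin. Suppose that it is controllable and that $B$ has full column rank. There is then a matrix $P\succeq I_n$ with $|x|_P^2=|x|^2+\min_u|Ax+Bu|_P^2$, because value iteration from $I_n$ increases and is bounded by the cost of deadbeat control. Set
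\[
H:=B^\top PB,\qquad K_\circ:=-H^{-1}B^\top PA,\qquad \mathcal E:=\{d\mid |d|_H\le1\}.
\]
Call a filter \textit{stable} if, for every $\varepsilon>0$, all runs with $|x(0)|$ sufficiently small satisfy $|(x(k),u(k))|\le\varepsilon$ for all $k$.

\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{as:set} holds, that $f$ is continuously differentiable near the origin, that $(A,B)$ is controllable, and that $B$ has full column rank.
\begin{enumerate}[label=(\alph*)]
\item Let $\theta>1$. For every stable filter and every sufficiently small $x(0)\ne0$, some run reaches a time $k$ with $x(k)\ne0$ and
\[
\Ss_k\subseteq K_\circ x(k)+\theta|x(k)|\,\mathcal E .
\]
\item Let $\theta\in(0,1)$. There are $\varepsilon>0$, $a<1$ and $N$ such that the filter~\eqref{eq:ps2f} with $\ell(x,u)=|x|^2+\varepsilon|u|^2$ is stable and, for all sufficiently small $x$,
\[
\Ss_N^a(x)\supseteq K_\circ x+\theta|x|\,\mathcal E .
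\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:local} applies to every shape at once. Suppose that the pilot is to receive a translate of $|x|D$ at all small states, where $D$ is compact. A stable filter can provide this if $D$ fits in a translate of the interior of $\mathcal E$. None can if $D$ fits in no translate of $\mathcal E$. For the fully actuated plant of the first case study in~\cite{yan}, $P=H=I_2$, so the limit is a disc of radius $|x|$.
\end{remark}

\section{Case Studies}

The following examples are analytical, and all have $\rho=1$.

\subsection{Case Study 1: Dependence on the Score}

The guarantee $\psi(p)$ tends to $1/2$ as $p\to1$, and this limit cannot be raised. Take $x^+=\lambda x+u$ with $\lambda\in(0,1)$, $K=0$, $\Sigma=1$, and $\Zs=[-L,L]^2$, where $L=(1-\lambda)^{-3/4}$. The stationary variance of the state is $1/(1-\lambda^2)$, so $p\to1$ as $\lambda\to1$. Suppose that a safe filter always offers $\gamma(\Ss_k)\ge s>1/2$. The pilot can then choose $u(k)\ge\Phi^{-1}(s)>0$ at every step. This gives $\liminf x(k)\ge\Phi^{-1}(s)/(1-\lambda)$, which exceeds $L$ when $\lambda$ is close to $1$.

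As $p\to0$, one has $\psi(p)\sim p/\sqrt{4\pi\ln(1/p)}$. This is optimal up to the logarithmic factor. For $x^+=u$ with the same test, an input bound $|u|\le L$ and a loose state bound, no safe filter offers more than $\gamma([-L,L])$. The score tends to this value as the state bound grows.

\subsection{Case Study 2: Many Constraints and Many Inputs}

Let $m=1$, let the state hold the last $n$ inputs, and let $\Zs$ be the unit $\ell_1$ ball of $\R^{n+1}$. This has the form~\eqref{eq:quad} with $q=2^n$ and $Q_i=c_ic_i^\top$, where $c_i$ ranges over the sign vectors with first entry $1$. The pair $Y=I_{n+1}/(n+1)$, $\Sigma=1/(n+1)$ is feasible in~\eqref{eq:lmi}, so $\bar r(1)\ge\sqrt{3/(n+1)}$. A pilot who is given volume radius $r$ can always choose $|u(k)|\ge r$, so $r^*(1)\le1/(n+1)$. Hence $\bar r(1)\ge\sqrt{3\log_2(2q)}\;r^*(1)$, and the order of the gap in Theorem~\ref{thm:lmi} is sharp.

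Next take $m$ parallel delay lines with $y_i(k)=u_i(k-i)$. For $K=0$ the $H_2$ norm is $\sqrt m$ and the $H_\infty$ norm is $1$. Against any controller, let $d(m-i)$ be plus or minus the $i$th unit vector, with the sign that makes $|u_i(m-i)|\ge1$. Then $|y(m)|\ge\sqrt m$. Corollary~\ref{cor:peak} is therefore tight up to the factor $8$ for every $m$, and the $H_\infty$ norm cannot replace the $H_2$ norm.

\subsection{Case Study 3: Comparison with Linear Tubes}\label{sec:linear}

Fix $\lambda\in(0,1)$. Take a controllable single-input plant whose $n$ poles all equal $1/\lambda$, with $y=u$. Placing all closed-loop poles at $\lambda$ makes the map from $d$ to $u$ equal to $(1-\zeta/\lambda)^n/(1-\lambda\zeta)^n$, where $\zeta$ is the unit delay. This has modulus $\lambda^{-n}$ on the unit circle, so $\eta=\lambda^{-n}$.

For any stabilising linear time-invariant state feedback, static or dynamic, the same map $h(\zeta)=\sum_kh_k\zeta^k$ has $h_0=1$ and a zero of order $n$ at $\lambda$. Szehr and Zarouf~\cite[Proposition~2]{szehr} show that every such function satisfies $\sum_{k\ge1}|h_k|\ge c(\lambda)\sqrt n\,\lambda^{-n}$ with $c(\lambda)>0$. Every such linear design thus has peak-to-peak gain at least $c(\lambda)\sqrt n\,\eta$, whereas Corollary~\ref{cor:peak} gives $8\eta$. In particular, the centre of the ellipsoid in Theorem~\ref{thm:main} cannot in general be a linear function of the state.

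\section{Conclusions}

For controllable linear plants with symmetric convex constraints, a chance constraint on a noisy linear loop implies sure safety against every pilot, with an authority guarantee that does not depend on dimension. For quadratic constraints the guarantee is optimal up to a factor of order $\sqrt{\ln2q}$, and an MPC copilot can deliver it. Near the origin, the exact limit was obtained for smooth nonlinear plants with a controllable linearisation and independent inputs.

Several restrictions remain. The authority level is easy to certify, but we give no complexity bound for computing $\Omega$, on which the cost in Theorem~\ref{thm:mpc} also depends. The constants $8$ and $13$ have not been optimised. Unmatched disturbances are not covered, nor are plants with an uncontrollable linearisation, such as the unicycle in~\cite{yan}.

\section*{Appendix}
\appendix

\section{Proof of Propositions}

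\textbf{Proof of Proposition~\ref{pr:T}.}
Let $W(x;C):=\{w\mid Kx+\Sigma^{1/2}w\in U(x;C)\}$. This set is compact and convex, and $x\in\T_s(C)$ means $\gamma(W(x;C))\ge s$.

For (b), linearity of the plant and convexity of $\Zs$ give
\[
\frac1N\sum_jW(x_j;C_j)\subseteq W\Bigl(\frac1N\sum_jx_j;\ \frac1N\sum_jC_j\Bigr).
\]
By Proposition~\ref{pr:gauss}(a), the set on the left has measure at least $s$.

For (c), a point that lies in infinitely many $W(x_j;C_j)$ lies in $W(x;C)$, since $\Zs$ and $C$ are closed. The reverse Fatou lemma gives $\gamma(W(x;C))\ge\limsup_j\gamma(W(x_j;C_j))\ge s$.

For (a), $s>0$ forces $\T_s(C)\subseteq\Xs$. Taking all $C_j=C$, part (c) shows that $\T_s(C)$ is closed and part (b) shows that it is midpoint convex. Hence it is compact and convex. Monotonicity is immediate, and symmetry follows from $W(-x;-C)=-W(x;C)$. \QEDA

\textbf{Proof of Proposition~\ref{pr:identity}.}
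We prove by induction on $N$ that $\{(x,\mathbf s)\mid x\in C(\mathbf s)\}$ is a Borel set and that the identity holds. For $N=0$, give the empty schedule volume one. Both sides then equal the indicator of $\Xs$.

For $N\ge1$, write $\mathbf s=(s_0,\mathbf s')$ and $\mu_x:=\mathcal N(Kx,\Sigma)$. By the induction hypothesis and Tonelli's theorem, $g(x,\mathbf s'):=\mu_x(U(x;C(\mathbf s')))$ is a Borel function with values in $[0,1]$. Moreover, $x\in C(\mathbf s)$ if and only if $s_0\le g(x,\mathbf s')$. This proves measurability. Integrating first over $s_0$ and then exchanging the remaining integrals gives
\[
\begin{aligned}
\vol\{\mathbf s\mid x\in C(\mathbf s)\}
&=\int g(x,\mathbf s')\,d\mathbf s'
=\int_{\{u\mid(x,u)\in\Zs\}}\vol\Bigl\{\mathbf s'\ \Big|\ \frac{Ax+Bu}{\rho}\in C(\mathbf s')\Bigr\}\,d\mu_x(u)\\
&=\int_{\{u\mid(x,u)\in\Zs\}}\pi_{N-1}\Bigl(\frac{Ax+Bu}{\rho}\Bigr)\,d\mu_x(u).
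\end{aligned}
\]
The last integral is $\pi_N(x)$ by the Markov property. \QEDA

\textbf{Proof of Proposition~\ref{pr:ball}.}
Let $w$ have law $\gamma$ conditioned on $W$, and let $\bar w:=\Ex w$. For a unit vector $c$, put $b(c):=\max_{w'\in W}c^\top w'$. The variable $b(c)-c^\top w$ is nonnegative and has density at most $1/(s\sqrt{2\pi})$. Its mean is therefore at least that of the uniform law on $[0,s\sqrt{2\pi}]$. Thus $b(c)\ge c^\top\bar w+\sqrt{\pi/2}\,s$ for every $c$. Since $W$ is closed and convex, it contains $\bar w+\sqrt{\pi/2}\,s\,\Bs$.

The density of $\gamma$ is at most $(2\pi)^{-m/2}$, so $\vol W\ge s(2\pi)^{m/2}$. The second claim follows from $\vol\Bs=\pi^{m/2}/\Gamma(m/2+1)\le(2\pi e/m)^{m/2}$. \QEDA

\section{Proof of Theorems}

\textbf{Proof of Theorem~\ref{thm:main}.}

\textit{Step 1: a schedule with a good average.} Fix $N\ge1$, and take the stationary solution of~\eqref{eq:test}. Each pair $(\xi(k),v(k))$ with $k\le N$ is a linear function of the centred Gaussian vector $(\xi(0),w(0),\dots,w(N))$. Proposition~\ref{pr:gauss}(b) gives
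\[
\Ex\,\pi_N(\xi(0))\ge\Pr\{(\xi(k),v(k))\in\Zs,\ k=0,\dots,N\}\ge p^{N+1}.
\]
Hence some state $\hat x$ has $\pi_N(\hat x)\ge p^{N+1}$.

Let $\mathbf s$ be uniform on $(0,1)^N$, so that the $\Phi^{-1}(s_k)$ are independent standard normal variables. With $t_N:=\sqrt{2(1+1/N)\ln(1/p)}$,
\[
\Pr\Bigl\{\frac1N\sum_k\Phi^{-1}(s_k)<-t_N\Bigr\}=\Phi(-t_N\sqrt N)\le\tfrac12e^{-Nt_N^2/2}=\tfrac12p^{N+1}.
\]
By Proposition~\ref{pr:identity}, the event $\hat x\in C(\mathbf s)$ has probability at least $p^{N+1}$. So there is a schedule with
\begin{equation}\label{eq:good}
C(\mathbf s)\ne\emptyset,\qquad \frac1N\sum_{k=0}^{N-1}\Phi^{-1}(s_k)\ge-t_N .
\end{equation}

\textit{Step 2: averaging over time.} For this schedule, let $C_N:=\Xs$ and $C_k:=\T_{s_k}(C_{k+1})$. These sets are compact and convex. They are nonempty, because $C_0=C(\mathbf s)\ne\emptyset$ and $\T_s(\emptyset)=\emptyset$. Define the following subsets of $\Xs$:
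\[
D_N:=\frac1N\sum_{k=0}^{N-1}C_k,\qquad D_N':=\frac1N\sum_{k=1}^{N}C_k .
\]
Proposition~\ref{pr:T}(b) and~\eqref{eq:good} give $D_N\subseteq\T_{\Phi(-t_N)}(D_N')$. The two averages differ in one summand, so their Hausdorff distance is at most $\operatorname{diam}(\Xs)/N$. By Blaschke's selection theorem, both converge along a subsequence to the same nonempty compact convex set $D\subseteq\Xs$.

Let $x\in D$ and $0<s<\psi(p)$. Along the subsequence, choose $x_N\in D_N$ with $x_N\to x$. Since $\Phi(-t_N)\to\psi(p)$, we have $x_N\in\T_s(D_N')$ for large $N$. Proposition~\ref{pr:T}(c) gives $x\in\T_s(D)$. Letting $s\uparrow\psi(p)$ yields
\[
D\subseteq\T_{\psi(p)}(D).
\]

\textit{Step 3: the set $\Omega$.} By Proposition~\ref{pr:T}(a) and induction, the sets $\Omega_j$ are compact, convex, symmetric and decreasing, and they all contain $D$. Thus $\Omega$ is nonempty, compact, convex and symmetric, so it contains the origin. Also $\Omega_j\to\Omega$ in the Hausdorff metric. Each $x\in\Omega$ lies in every $\T_{\psi(p)}(\Omega_j)$, so Proposition~\ref{pr:T}(c) gives
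\begin{equation}\label{eq:inv}
\Omega\subseteq\T_{\psi(p)}(\Omega).
\end{equation}

Let $L$ be the linear span of $\Omega$. The set $U(0;\Omega)$ has positive measure and $B$ maps it into $L$, so $B\R^m\subseteq L$. For $x\in\Omega$ and $u\in U(x;\Omega)$, we then have $Ax\in\rho\Omega-Bu\subseteq L$. Hence $L$ is $A$-invariant, and controllability gives $L=\R^n$. Therefore $\Omega$ is a symmetric body.

\textit{Step 4: the closed loop.} If $\sigma>0$ and $\|x\|_\Omega\le\sigma$, then $x/\sigma\in\Omega$ and $\Ss(x,\sigma)=\sigma U(x/\sigma;\Omega)$. Property (b) follows from~\eqref{eq:inv} and Proposition~\ref{pr:ball}. If $\sigma=0$, then $x=0$ and $\Ss(0,0)=\{0\}$. So $\Ss_k$ is always nonempty, compact and convex. Property (a) is the definition~\eqref{eq:S}. It gives $x(k+1)\in\Omega$, so the algorithm is well defined by induction. Property (c) follows from (a). \QEDA

\textbf{Proof of Corollary~\ref{cor:peak}.}
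For the test $(1,K,I_m)$, the stationary mean of $|y|^2$ is $\eta^2$. Choose $\varepsilon>0$ so small that the stationary mean of $g(x,u):=|C_yx+D_yu|^2+\varepsilon|(x,u)|^2$ is at most $(1.05\eta)^2$. Let $\Zs:=\{g\le(2.1\eta)^2\}$. Markov's inequality gives $p\ge3/4$.

By Theorem~\ref{thm:main}, for each $x\in\Omega$ the set $\Ss(x,1)$ contains a ball $\kappa_0(x)+b\Bs$ with $b:=0.275$. Define $\kappa(x):=\kappa_0(bx)/b$ on $\Omega/b$, and arbitrarily elsewhere. If $x(0)=0$ and $|d(k)|\le1$, then $(bx(k),bu(k))$ is a run of Algorithm~\ref{alg} with $\sigma\equiv1$. Hence $x(k)\in\Omega/b$ and $|y(k)|\le2.1\eta/b<8\eta$. \QEDA

\textbf{Proof of Theorem~\ref{thm:lmi}.}

\textit{Upper bound.} Suppose that a filter satisfies~\eqref{eq:spec} with $r>0$. Each $\Ss_k$ is then compact and has positive volume. By Carath\'eodory's theorem, some finitely supported law on $\Ss_k$ has the same mean and covariance as the uniform law. Let the pilot draw $u(k)$ from this law. Only finitely many histories of each length occur, so no measurability of the filter is needed.

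Let $\Gamma_k$ be the conditional covariance of $\rho^{-k}u(k)$ given the history. Among sets of a given volume, a ball minimises the second moment about a point. A volume-preserving linear change of variables therefore gives
\begin{equation}\label{eq:moment}
\tr(M\Gamma_k)\ge\frac{m\,r^2}{m+2}\qquad\text{for all $M\succ0$ with $\det M=1$.}
\end{equation}
Put $z(k):=\rho^{-k}(x(k),u(k))\in\Zs$, and define
\[
Y^{N}:=\frac1N\sum_{k<N}\Ex\,z(k)z(k)^\top,\qquad \Sigma^{N}:=\frac1N\sum_{k<N}\Ex\,\Gamma_k .
\]
The state $x(k)$ is determined by the history, so $Y^N\succeq\diag(0,\Sigma^N)$. Also $\tr(Q_iY^N)\le1$. The vector $[A\ B]z(k)$ is $\rho$ times the state part of $z(k+1)$, so telescoping gives
\[
[A\ B]\,Y^N[A\ B]^\top-\rho^2Y^N_x=O(1/N).
\]
The sequence $(Y^N,\Sigma^N)$ is bounded. Any limit point $(Y,\Sigma)$ is feasible in~\eqref{eq:lmi}, and $\Sigma$ satisfies~\eqref{eq:moment} in place of $\Gamma_k$. The infimum of $\tr(M\Sigma)$ over these $M$ is $m(\det\Sigma)^{1/m}$. Hence $r\le\bar r(\rho)$.

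\textit{Lower bound.} The feasible set of~\eqref{eq:lmi} is compact. It contains a point with $\Sigma\succ0$, given by the stationary covariance of any test with small enough noise. So there is a maximiser $(Y,\Sigma)$ with $\Sigma\succ0$. The Schur complement of $Y-\diag(0,\Sigma)\succeq0$, taken with a pseudoinverse, gives a matrix $K$ such that
\begin{equation}\label{eq:schur}
Y\succeq\begin{bmatrix}I_n\\K\end{bmatrix}Y_x\begin{bmatrix}I_n\\K\end{bmatrix}^\top+\diag(0,\Sigma).
\end{equation}
With $F:=(A+BK)/\rho$, it follows that $Y_x\succeq FY_xF^\top+\rho^{-2}B\Sigma B^\top$. Iterating gives
\[
Y_x\succeq\Pi:=\rho^{-2}\sum_{j\ge0}F^jB\Sigma B^\top(F^j)^\top .
\]
Thus $F^jB\to0$, and $F$ is Schur stable by controllability. The matrix $\Pi$ is the stationary state covariance of the test $(\rho,K,\Sigma)$. By~\eqref{eq:schur}, the stationary vector $z=(\xi,v)$ has covariance at most $Y$.

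Each $z^\top Q_iz$ is therefore distributed as $\sum_j\lambda_jg_j^2$, with independent standard normal $g_j$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Since $1-\lambda/2\ge2^{-\lambda}$ on $[0,1]$,
\[
\Ex\exp(z^\top Q_iz/4)=\prod_j(1-\lambda_j/2)^{-1/2}\le\sqrt2 .
\]
For $t:=2\sqrt{\ln6q}$, Markov's inequality and a union bound give $\Pr\{z\notin t\Zs\}\le\sqrt2/6<1/4$. The test $(\rho,K,\Sigma/t^2)$ thus has score $p\ge3/4$, and $\psi(p)>0.22$.

Run Algorithm~\ref{alg} with this test, $x(0)\in\Omega$ and $\sigma(k)=\rho^k$. This choice of $\sigma(k)$ is allowed by Theorem~\ref{thm:main}(a). Each $\Ss_k$ is a translate of $\rho^kt^{-1}\Sigma^{1/2}W$ for a compact convex $W$ with $\gamma(W)>0.22$. Proposition~\ref{pr:ball} gives $\vrad(W)\ge0.275$ if $m=1$, and $\vrad(W)\ge\sqrt{0.22\,m/e}$ if $m\ge2$. In both cases $\vrad(W)\ge0.158\sqrt{m+2}$. Hence~\eqref{eq:spec} holds with
\[
r=\frac{0.158\,\bar r(\rho)}{t}\ge\frac{\bar r(\rho)}{13\sqrt{\ln6q}},
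\]
as required. \QEDA

\textbf{Proof of Theorem~\ref{thm:mpc}.}
The function $\ell^{1/\nu}$ is a norm, so $\ell$ is convex. Write $V(x):=\|x\|_\Omega^\nu$. Then $\ell(x,u)\ge V(x)$, with equality for $u\in\Ss(x,\|x\|_\Omega)$. In particular, $V_j^*\ge V$ for $j\ge1$.

A linear deadbeat gain steers any state $x'$ to zero in $n$ steps at a cost of at most $cV(x')$, for some constant $c$. This motion respects $\Zs$ if its cost is at most $1$. Take any $N\ge n+1$ with $c\rho^{\nu(N-n)}\le\rho^\nu$.

Let $x\in\Omega$ and $u\in\Ss(x,\|x\|_\Omega)$. Apply $u$, continue in the stabilising mode of Algorithm~\ref{alg} until time $N-n$, and then apply the deadbeat gain. By Theorem~\ref{thm:main}(c) and the choice of $N$, this plan is feasible and
\[
V_{N-1}^*(Ax+Bu)\le\Bigl(\frac{\rho^\nu}{1-\rho^\nu}+\rho^\nu\Bigr)V(x)\le aV(x).
\]
Therefore $(1-a)\ell(x,u)+V_{N-1}^*(Ax+Bu)\le V(x)\le V_N^*(x)$, which proves (a).

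The same plan shows that $V_N^*(x)\le(1+a)V(x)$. So every $u\in\Ss_N^a(x)$ satisfies
\[
(1-a)\ell(x,u)+V(Ax+Bu)\le(1+a)V(x).
\]
Since $\ell(x,u)\ge V(x)$, we obtain $V(Ax+Bu)\le2aV(x)=6\rho^\nu V(x)$. Since $a<1/2$, we also obtain $\ell(x,u)\le3V(x)$. Together with $(x,u)\in\Zs$, these bounds prove (b). \QEDA

\textbf{Proof of Theorem~\ref{thm:local}.}
Completing the square gives
\begin{equation}\label{eq:square}
|Ax+Bu|_P^2=|x|_P^2-|x|^2+|u-K_\circ x|_H^2 .
\end{equation}

For (a), suppose that $|u-K_\circ x|_H>\theta|x|$. Then~\eqref{eq:square} and $P\succeq I_n$ give
\[
|Ax+Bu|_P\ge\beta|x|_P,\qquad |Ax+Bu|_P\ge|u-K_\circ x|_H,\qquad \beta:=\bigl(1+(\theta^2-1)/\|P\|\bigr)^{1/2}>1 .
\]
Thus $|(x,u)|$ is at most a constant times $|Ax+Bu|_P$. Fix $\beta'\in(1,\beta)$. Since $f(x,u)=Ax+Bu+o(|(x,u)|)$, there is $\varepsilon>0$ such that $|f(x,u)|_P\ge\beta'|x|_P$ for all such pairs with $|(x,u)|\le\varepsilon$.

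Let $x(0)\ne0$ be so small that all runs stay in this $\varepsilon$-ball. As long as the inclusion in (a) fails, the pilot can choose $u(k)\in\Ss_k$ with $|u(k)-K_\circ x(k)|_H>\theta|x(k)|$. The state then stays nonzero and $|x(k)|_P$ grows geometrically. This cannot continue for ever inside the ball, which proves (a).

For (b), put $\delta:=(1-\theta^2)/3$ and let $\varepsilon\in(0,1]$ denote the input weight. By~\eqref{eq:square}, $A_\circ:=A+BK_\circ$ is Schur stable and $\sum_{i\ge0}|A_\circ^ix|^2=|x|_P^2$. By controllability and the implicit function theorem, every small state $x'$ can be steered to zero in $n$ steps within $\Zs$. The cost is at most $c|x'|^2$, with $c$ independent of $\varepsilon$. Applying $u=K_\circ x$ for $N-1-n$ steps and then this motion gives, as $x\to0$,
\[
V_{N-1}^*(x)\le\bigl(1+\varepsilon\|K_\circ\|^2+c\|A_\circ^{N-1-n}\|^2\bigr)|x|_P^2+o(|x|^2).
\]
Fix $\varepsilon$ and $N$ so that the bracket is at most $1+\delta/\|P\|$. Then $V_N^*(x)=O(|x|^2)$. The bound on total cost stated after~\eqref{eq:ps2f} shows that the filter is stable for every $a\in[0,1)$.

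Along an optimal nominal trajectory, all states and inputs are $O(|x|)$. So~\eqref{eq:square} gives
\[
|x(i)|^2\ge|x(i)|_P^2-|x(i+1)|_P^2-o(|x|^2).
\]
Summing and using $x(N)=0$ yields $V_N^*(x)\ge|x|_P^2-o(|x|^2)$.

Finally, choose $a<1$ so close to $1$ that $(1-a)\ell(x,u)\le\delta|x|^2$ for all $u\in K_\circ x+\theta|x|\mathcal E$. For these $u$, equation~\eqref{eq:square} gives $|Ax+Bu|_P^2\le|x|_P^2-3\delta|x|^2$. Hence, uniformly in $u$,
\[
(1-a)\ell(x,u)+V_{N-1}^*(f(x,u))\le\delta|x|^2+\bigl(|x|_P^2-3\delta|x|^2\bigr)+\delta|x|^2+o(|x|^2).
\]
For small $x$, the right-hand side is at most $V_N^*(x)$ and $(x,u)\in\Zs$. Thus $u\in\Ss_N^a(x)$. \QEDA

\end{document}
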